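# Enclosing the whole efficient set of planar biobjective location problems in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location and design of one facility in the plane, with $n$ demand points and two objectives. Each objective is a sum, over the demand points, of analytic functions of distance and quality, as in Huff-type competitive models. For every fixed $\gamma>0$, we compute in $n^{1+\gamma}(b+\log(n/\varepsilon))^{O(1)}$ bit operations a set that contains every efficient point and no point that can be improved by $\varepsilon$ in both objectives. Here $b$ bounds the bit length of the data and the steepness of the functions. The main ingredient is a bound on lower envelopes: $m$ polynomial arcs with rational coefficients, whose degrees and bit lengths are at most $L$, have an envelope with at most $m^{1+\gamma}L^{O(1)}$ segments. Davenport–Schinzel sequences satisfy no bound of this form. The exponents hidden in $O(1)$ depend on $\gamma$.

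**Keywords:** Nonlinear biobjective optimization, Efficient set, Outer approximation, Competitive location, Lower envelope, Polynomial partitioning

## 1. Introduction

The choice of a site for a new facility often involves two parties with different interests. In the franchise model of [8], for instance, the owner of a chain wants to maximize its market share, while the owner of the new outlet wants to maximize the profit of that outlet. Customers behave as proposed by Huff [12], so both objectives are nonconvex sums with one term for each demand point. To negotiate, the parties need to see all the reasonable compromises.

The general form of such a problem is

$$\min\ \{f_1(y),f_2(y)\}\quad\text{s.t.}\quad y\in S\subseteq\mathbb R^s, \tag{1}$$

where $S$ is nonempty and compact and $f_1,f_2$ are continuous.

*Definition 1.* A point $y\in S$ is *efficient* if no feasible point is at least as good in both objectives and better in one. It is *weakly efficient* if no feasible point is better in both. The sets of these points are denoted by $S_E$ and $S_W$.

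*Definition 2.* A point $y\in S$ is *$\varepsilon$-efficient* if no $y'\in S$ satisfies $f_l(y')\le f_l(y)-\varepsilon$ for both $l=1,2$. The set of these points is $S_\varepsilon$. An *outer approximation with tolerance $\varepsilon$* is a set $O$ with $S_E\subseteq O\subseteq S_\varepsilon$.

Fernández and Tóth [6] enclose $S_E$ by computing the regions of $\delta$-optimality of a sequence of constraint problems, and apply this to the franchise model. They remark that a second objective brings competitive location close to intractability. Other branch-and-bound methods for (1) are given in [5, 7, 8, 15, 17], and methods for single objective location problems in [4, 16]. An outer approximation made of boxes may need a power of $1/\varepsilon$ boxes (see Remark 1), and a direct evaluation of the objectives costs $n$ operations per box. We know of no earlier method for the franchise model whose cost is subquadratic in $n$ and polylogarithmic in $1/\varepsilon$.

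We give such a method. For every fixed $\gamma>0$ it obtains an outer approximation with tolerance $\varepsilon$ in

$$n^{1+\gamma}\,\bigl(b+\log(n/\varepsilon)\bigr)^{O(1)}$$

bit operations, where $b$ measures the length and steepness of the data (Theorem 4). Afterwards, any constraint problem can be solved within $\varepsilon$ in time polynomial in $b+\log(n/\varepsilon)$. Thus the whole trade-off costs little more than reading the input. The theorem covers planar single facility problems with analytic terms in the sense of Definition 4, and needs no convexity, nondegeneracy or constraint qualification. It is a complexity result: the hidden exponent is large and depends on $\gamma$, and we report no experiments.

The method first replaces the objectives by polynomials on about $n$ small regions. This step adapts ideas from fast summation [2, 9, 10]. Polynomial approximation has also been combined with real algebraic algorithms to maximize sums of Gaussian kernels [13].

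The difficulty lies in the second step, which merges the trade-off curves of the regions into their lower envelope. For $m$ curves of bounded degree the envelope has almost linear size, by the theory of Davenport–Schinzel sequences [18]. Our degrees, however, grow with $\log(1/\varepsilon)$, and then it is not enough to count crossings. For every fixed $t$ there are Davenport–Schinzel sequences on $m$ symbols of order $O(m^{1/t})$ and length $\Omega(m^2)$ [21]. We prove that polynomials of degree and bit length at most $L$ nevertheless have an envelope of size $m^{1+\gamma}L^{O(1)}$ (Theorem 2).

The proof counts places where two polynomials cross many times. Counting such lenses in order to cut curves goes back to [20]. Lifting the curves by their derivatives and applying polynomial methods is due to Sharir and Zahl [19] and Zahl [23, 24]. Those papers treat lenses with two crossings, exact tangencies of high order, and approximate tangencies, respectively. The last of them loses a small power of the resolution, which here would be exponential in $L$. Lemmas 3 and 4 avoid that loss.

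Section 2 collects the tools. Section 3 describes the method for general problems in fixed dimension, and Section 4 bounds its cost. Section 5 applies it to location problems, and Section 6 lists some open questions.

## 2. Preliminaries

### 2.1. THE CONSTRAINT PROBLEMS

The optimal values of the constraint problems define the nonincreasing function

$$V(c)=\min\{f_2(y): y\in S,\ f_1(y)\le c\},$$

where $\min\emptyset=+\infty$. For $y\in S$ the definitions give

$$y\in S_W\iff f_2(y)\le V(c)\ \text{ for all } c<f_1(y), \tag{2}$$

$$y\in S_\varepsilon\iff f_2(y)-\varepsilon<V(f_1(y)-\varepsilon). \tag{3}$$

We always take $\varepsilon\le1$ to be a power of two.

### 2.2. KNOWN RESULTS

Running times count bit operations. The *size* of a rational polynomial, or of a formula, is its bit length when all coefficients, including zero ones, are written out. In particular it bounds the degree. The parameter $L$ is always at least 2, so constant factors can be absorbed in $L^{O(1)}$.

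**(F1)** [3] With a fixed number of variables, the following take polynomial time: quantifier elimination, cylindrical algebraic decomposition (with defining formulas and sample points for the cells), and comparison and approximation of real algebraic numbers. The roots of a nonzero univariate polynomial of size $L^{O(1)}$ have modulus at most $2^{L^{O(1)}}$, and distinct roots are at least $2^{-L^{O(1)}}$ apart. For fixed $k$, a subset of $\mathbb R^k$ defined by two real polynomial conditions of degree at most $D$ has $O(D^k)$ connected components.

**(F2)** [18] An *alternation* is a subsequence $u,v,u,v,\dots$ with $u\ne v$. Fix $q$. A sequence on $M\ge2$ symbols with no two equal consecutive terms and no alternation of length $q$ has length $O(M\log M)$.

**(F3)** [11] Fix $k$. Given $D\ge1$ and $N$ points of $\mathbb R^{k+1}$, counted with multiplicity, there is a nonzero polynomial $P$ of degree at most $D$ such that each connected component of $\{P\neq0\}$ contains $O(N/D^{k+1})$ of the points. These components are called *cells*.

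**(F4)** [22] Fix $k$, and let $Z$ be the zero set of a nonzero polynomial of degree at most $D$ on $\mathbb R^k$. The points of a ball of radius $R\ge r$ that lie within distance $r$ of $Z$ have volume $O\bigl(\sum_{j=1}^k(Dr)^jR^{k-j}\bigr)$. Hence there is an integer $c_k$ such that every cube of side $c_kD$ contains a point at distance more than $1+\sqrt k$ from $Z$.

### 2.3. INTERPOLATION

The next estimate is standard.

*Lemma 1.* Let $F$ be a real function on a product of at most three intervals $I_j$. Suppose that $F$ extends holomorphically, with $|F|\le B$, to the product of the discs of radii $8|I_j|$ centered at their midpoints. Then its interpolant of degree $q$ in each variable, at equally spaced nodes, has error at most $2^{1-q}B$. Errors of at most $\eta$ at the nodes change the interpolant by at most $8^q\eta$.

*Proof.* In one variable, the $j$-th Lagrange polynomial is bounded on the interval by $\binom qj$. So the interpolation operator has norm at most $8^q$. By Cauchy's estimates, the Taylor polynomial of degree $q$ in each variable has error at most $16^{-q}B$. Interpolation reproduces this polynomial, so its error is at most $(1+8^q)16^{-q}B$. ∎

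Suppose that $\log B$, $\log(1/\varepsilon)$ and the sizes of the endpoints are $L^{O(1)}$, and that $F$ can be evaluated in polynomial time. Lemma 1 then gives, in time $L^{O(1)}$, a polynomial within $\varepsilon$ of $F$. After rounding, its coefficients are multiples of $2^{-L^{O(1)}}$.

## 3. The envelope method

In this section and the next, the dimension $s$ is fixed.

*Definition 3.* Let $\varepsilon\ge2^{-L}$. An *$\varepsilon$-model of (1) with $m$ pieces of size $L$* consists of nonempty compact sets $S_1,\dots,S_m\subseteq[-2^L,2^L]^s$ with union $S$, and polynomials $p_{j1},p_{j2}$ such that

$$|f_l-p_{jl}|\le\varepsilon\quad\text{on } S_j\qquad(l=1,2).$$

The polynomials have size at most $L$, and each $S_j$ is given by a quantifier-free formula of size at most $L$.

### 3.1. THE METHOD

Each piece has its own value function

$$v_j(c)=\min\{p_{j2}(y):y\in S_j,\ p_{j1}(y)\le c\}.$$

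Fix a power of two $H=2^{L^{O(1)}}$ such that $|p_{j1}|\le H-5$ on $S_j$ for all $j$.

An *arc* is a univariate polynomial restricted to a compact interval of positive length. The *lower envelope* of finitely many arcs is their pointwise minimum, with value $+\infty$ where no arc is defined.

*Lemma 2.* For each $j$ one can compute, in time $L^{O(1)}$, arcs with rational data whose lower envelope $E_j$ satisfies

$$v_j(c+\varepsilon)-\varepsilon\le E_j(c)\le v_j(c)\qquad(-H\le c\le H). \tag{4}$$

*Proof.* The graph of $v_j$ is defined by a formula with a fixed number of variables. By (F1) we can compute a nonzero squarefree $R\in\mathbb Z[c,z]$ that vanishes on it. We can also compute a nonzero $B\in\mathbb Z[c]$ such that, on every interval without roots of $B$, the function $v_j$ is either continuous or identically $+\infty$. Include among the factors of $B$ the leading coefficient and the discriminant of $R$ with respect to $z$.

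Call an interval $I$ *free* if $B$ has no complex root within $9|I|$ of its midpoint. This can be tested by (F1). Starting from $[-H,H]$, bisect every interval that is not free and is longer than $\varepsilon$. Only $O(1+\deg B)$ intervals of each length are bisected, so $L^{O(1)}$ intervals result. They all have length at least $\varepsilon$.

Let $I$ be a free interval on which $v_j$ is finite. There $v_j$ is a continuous root of $R$, so it extends holomorphically to the disc of radius $9|I|$. On the disc of radius $8|I|$, the leading coefficient of $R$ has modulus at least $\varepsilon^{\deg R}$. The root is therefore bounded there by $2^{L^{O(1)}}$. Lemma 1 gives a polynomial within $\varepsilon/2$ of $v_j$ on $I$, and we lower it by $\varepsilon/2$.

An interval $[a,a']$ that is not free has length $\varepsilon$. If $v_j(a')$ is finite, we use on it a rational constant between $v_j(a')-\varepsilon$ and $v_j(a')$. The remaining intervals receive no arc. In all cases (4) follows because $v_j$ is nonincreasing. ∎

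We put $E_j=+\infty$ to the left of $-H$ and $E_j=E_j(H)$ to the right of $H$. Then (4) holds for all real $c$.

**Envelope method (EM)**

1. For each piece, compute the arcs of Lemma 2.
2. Compute the lower envelope $E=\min_jE_j$. To do so, split the arcs into two halves, compute the two envelopes recursively and merge them.
3. Return the pieces and the function $E$. Together they describe the set

$$O=\bigcup_{j=1}^m\bigl\{y\in S_j:\ p_{j2}(y)\le E\bigl(p_{j1}(y)-4\varepsilon\bigr)+3\varepsilon\bigr\}.$$

*Theorem 1.* When EM is applied to an $\varepsilon$-model of (1), the following hold.

(i) $V(c+2\varepsilon)-2\varepsilon\le E(c)\le V(c-\varepsilon)+\varepsilon$ for all $c$.

(ii) $S_E\subseteq S_W\subseteq O\subseteq S_{6\varepsilon}$.

(iii) Let $V(c)<\infty$ and choose $j$ with $E_j(c+\varepsilon)=E(c+\varepsilon)$. Then $v_j(c+2\varepsilon)$ is finite, and any $y\in S_j$ attaining it satisfies $f_1(y)\le c+3\varepsilon$ and $f_2(y)\le V(c)+3\varepsilon$.

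*Proof.* Definition 3 gives

$$V(c+\varepsilon)-\varepsilon\le\min_jv_j(c)\le V(c-\varepsilon)+\varepsilon.$$

Together with (4), this proves (i).

For (ii), let $y\in S_j$ and put $c=p_{j1}(y)-4\varepsilon$, so that $f_1(y)-5\varepsilon\le c\le f_1(y)-3\varepsilon$. If $y\in S_W$, then (i) and (2) give

$$E(c)\ge f_2(y)-2\varepsilon\ge p_{j2}(y)-3\varepsilon,$$

so $y\in O$. If $p_{j2}(y)\le E(c)+3\varepsilon$, then

$$f_2(y)\le E(c)+4\varepsilon\le V(f_1(y)-6\varepsilon)+5\varepsilon,$$

so $y\in S_{6\varepsilon}$ by (3).

Finally, $v_j(c+2\varepsilon)\le E(c+\varepsilon)+\varepsilon\le V(c)+2\varepsilon$, which gives (iii). ∎

### 3.2. ADDITIONAL REMARKS

*Remark 1.* Polylogarithmic dependence on $1/\varepsilon$ is impossible for lists of boxes. Take $f_1=|y|^2$ and $f_2=|y-(1,1)|^2$ on $[0,1]^2$. The efficient set is the diagonal. A point at distance $\delta$ from it is improved by $\delta^2$ in both objectives by its projection. So a box inside $S_\varepsilon$ has sides $O(\sqrt\varepsilon)$, and $\Omega(\varepsilon^{-1/2})$ boxes are needed.

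*Remark 2.* Definition 3 also covers mixed-integer polynomial problems with a fixed number of continuous variables and an explicit list of $m$ integer assignments. The index of the assignment serves as one more coordinate.

## 4. Carrying out the method: the size of the envelope

The cost of EM depends on the size of the envelopes in Step 2. A *segment* of an envelope is a maximal interval of positive length on which the same arc is lowest, apart from finitely many points. Ties between identical polynomials are broken by their indices. The trivial bound on the number of segments is $O(m^2L)$.

We fix an integer $k\ge3$, to be chosen in terms of $\gamma$. All constants in this section may depend on $k$.

### 4.1. POLYNOMIALS WITH MANY ZEROS

Near its real zeros, a polynomial may be very close to $\sin t$, whose translates span only a plane. The first lemma finds a complex point, not too far away, near which the translates span many dimensions. Its proof uses Macintyre's way of studying a function near a point of maximum modulus [14].

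*Lemma 3.* There are constants $k_0\ge 2$ and $C$ with the following property. Let $g\neq0$ be a polynomial of degree at most $L$ with at least $k_0$ distinct zeros in $[-1,1]$. Then there is $\zeta\in\mathbb C$ with $|\zeta|\le L^C$ such that $|g(\zeta)|$ is at least the modulus of the leading coefficient of $g$, and

$$|g^{(j)}(z)|\le L^C|g(\zeta)|\qquad(0\le j\le2k+1,\ |z-\zeta|\le1/L), \tag{5}$$

$$\Bigl|\det\bigl(g^{(i+j)}(\zeta)\bigr)_{i,j=0}^k\Bigr|\ge L^{-C}|g(\zeta)|^{k+1}. \tag{6}$$

*Proof.* Let $0<\theta\le1/64$ be a constant chosen below. Put $A=\theta^{-2}$ and take $k_0$ with $2^{k_0}>e^{7A}$. Write $M(r)=\max_{|z|=r}|g(z)|$, and recall that $M(r')\le(r'/r)^LM(r)$ for $r'\ge r$.

*Choice of the point.* Let $x$ maximize $M(r)\exp(-Ar^\theta)$ over $r\ge1$. Factoring out $k_0$ zeros and applying the maximum principle to the quotient gives

$$M(7)\ge(6/3)^{k_0}M(2)>e^{7A}M(2).$$

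Hence $x>2$. Comparison with $r=1$ gives $A(x^\theta-1)\le L\ln x$. Since $x^\theta-1\ge\frac\theta2x^{\theta/2}\ln x$, it follows that $x\le L^{2/\theta}$.

Choose $\zeta$ with $|\zeta|=x$ and $|g(\zeta)|=M(x)$. On $|z|\le x+2/L$ we have $|g|\le eM(x)$. Cauchy's estimates now give (5) and the claim about the leading coefficient.

*Comparison with a Gaussian.* Put $\nu=A\theta x^\theta\ge1/\theta$ and

$$\Psi(w)=e^{-\nu w}\,g(\zeta e^w)/g(\zeta).$$

If $|w|\le1/2$ and $a=\operatorname{Re}w$, then $xe^a\ge1$, and the choice of $x$ gives

$$|\Psi(w)|\le\exp\bigl(Ax^\theta(e^{\theta a}-1-\theta a)\bigr)\le\exp(\theta\nu|w|^2).$$

For $|z|\le2$ let $w(z)=\log(1+z/\sqrt\nu)$. Then $|w(z)|\le4/\sqrt\nu\le1/2$. So $\Psi(w(z))$ is bounded by $e^{16\theta}$ on this disc, and it equals 1 at the origin. By Parseval's identity its Taylor coefficients $a_j$ satisfy $\sum_{j\ge1}4^j|a_j|^2\le e^{32\theta}-1$. Therefore, as $\theta\to0$,

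$$\Phi(z):=e^{-\sqrt\nu z}\,\frac{g(\zeta+\zeta z/\sqrt\nu)}{g(\zeta)}=\Psi(w(z))\,e^{\nu w(z)-\sqrt\nu z}\longrightarrow e^{-z^2/2}.$$

The convergence is uniform on $|z|\le1$, and also in $g$ and $L$.

For the limit function, the determinant $\det(\Phi^{(i+j)}(0))_{i,j=0}^k$ is, up to sign, the Hankel determinant of the Gaussian moments, namely $\prod_{j=0}^kj!$. Fix $\theta$ so small that the determinant for $\Phi$ has modulus at least $1/2$.

Multiplying $\Phi$ by $e^{\beta z}$ replaces the entry $\partial^i\partial^j\Phi(0)$ by $(\partial+\beta)^i(\partial+\beta)^j\Phi(0)$. This multiplies the matrix on both sides by unitriangular matrices, so the determinant does not change. Taking $\beta=\sqrt\nu$, we see that the left side of (6) is at least

$$\tfrac12\,(\sqrt\nu/x)^{k(k+1)}\,|g(\zeta)|^{k+1}.$$

Since $\nu\ge1$ and $x\le L^{2/\theta}$, this proves (6). ∎

### 4.2. COUNTING LINKS BETWEEN CURVES

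We consider triples $(u,v,I)$, where $u\ne v$ are indices in $\{1,\dots,m\}$ and $I$ is a compact interval. A finite family of triples is *separated* if any two members that share an index have disjoint intervals.

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and put $e_0=0$. Given curves $X_1,\dots,X_m:\mathbb R\to\mathbb R^k$, a triple is an *$\eta$-link* if there are $\tau_0,\dots,\tau_k\in I$ with

$$|X_v(\tau_j)-X_u(\tau_j)-e_j|\le\eta\qquad(j=0,\dots,k). \tag{7}$$

*Lemma 4.* There is a constant $C$ such that, for $\eta=L^{-C}$ and real polynomial curves of degree at most $L$, every separated family of $\eta$-links has at most $L^{O(1)}m^{k/(k-2)}$ members.

*Proof.* Choose an integer $D=O(L)$ with $D\ge4L$, so large that the bound in (F3) is at most $N/D^k$. Let $K=c_kD$, with $c_k$ from (F4). Choose $C$ so that $(2kK+1)\eta\le1$.

Take a separated family of $N\ge1$ links. Apply (F3) to the points $(\tau_0,X_u(\tau_0))$, one for each link, to obtain a polynomial $P(t,q)$. Let $Z_t=\{q\in\mathbb R^k:P(t,q)=0\}$.

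*Exceptional links.* For an index $u$, a vector $z\in\{0,\dots,K\}^k$ and an integer $1\le i\le2kK+1$, put

$$T(u,z,i)=\{t:\operatorname{dist}(X_u(t)+z,Z_t)\le i\eta\}.$$

This set is the projection of

$$\{(t,q):P(t,q)=0,\ |q-X_u(t)-z|^2\le i^2\eta^2\}.$$

By (F1) it is a union of $O(D^{k+1})$ intervals.

Call a time *marked for $u$* if it is a boundary point of some $T(u,z,i)$, or one of the at most $D$ times at which $P(t,\cdot)$ vanishes identically. Each index has at most $A$ marked times, where $A=L^{O(1)}$ does not depend on the family. A link $(u,v,I)$ is *exceptional* if $I$ contains a time marked for $u$ or for $v$. Since the family is separated, at most $Am$ links are exceptional.

*The other links lie in cells.* Let $(u,v,I)$ be a link that is not exceptional. Each set $T(u,z,i)$ or $T(v,z,i)$ either contains $I$ or misses it. Using (7) at $\tau_0$ and then at $\tau_j$, we obtain

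$$I\subseteq T(u,z,i)\ \Longrightarrow\ I\subseteq T(v,z,i+1)\ \Longrightarrow\ I\subseteq T(u,z+e_j,i+2), \tag{8}$$

whenever the parameters are in range.

Suppose that $\tau_0\in T(u,0,1)$. Repeated use of (8) gives $\tau_0\in T(u,z,1+2\|z\|_1)$ for every $z\in\{0,\dots,K\}^k$. Every point of the cube $X_u(\tau_0)+[0,K]^k$ is then within $1+\sqrt k$ of $Z_{\tau_0}$. This contradicts (F4).

Hence the closed ball of radius $\eta$ around $X_u(\tau_0)$ misses $Z_{\tau_0}$. This ball contains $X_v(\tau_0)$, so $(\tau_0,X_u(\tau_0))$ and $(\tau_0,X_v(\tau_0))$ lie in the same cell. We assign the link to that cell.

*Induction.* We prove, for all $m$ and by induction on $N$, that

$$N\le2AmN^{2/k}. \tag{9}$$

This is clear if $N\le2Am$. Otherwise at least $N/2$ links are assigned to cells. Let the cell $\omega$ receive $N_\omega\le N/D^k$ links, involving $m_\omega$ indices.

The polynomial $P(t,X_u(t))$ has degree at most $DL$, so the graph of $X_u$ meets at most $DL+1$ cells. Thus $\sum_\omega m_\omega\le(DL+1)m\le D^2m/2$. The induction hypothesis, applied to the links of each cell, gives

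$$\frac N2\le\sum_\omega N_\omega\le2A\,\frac{N^{2/k}}{D^2}\sum_\omega m_\omega\le AmN^{2/k}.$$

This proves (9), and so $N\le(2Am)^{k/(k-2)}$. ∎

### 4.3. LENSES AND ENVELOPES

Let $g_1,\dots,g_m$ be polynomials of degree at most $L$ whose coefficients are rationals of at most $L$ bits. A triple $(u,v,I)$ is a *lens* if $g_v-g_u$ is not identically zero and has at least $k_0$ distinct zeros in $I$. Here $k_0$ is the constant of Lemma 3.

*Lemma 5.* Every separated family of lenses has at most $L^{O(1)}m^{k/(k-2)}$ members.

*Proof.* We divide the lenses into $L^{O(1)}$ classes and turn each class into a family of links.

*Normalization.* Consider a lens and put $g=g_v-g_u$. Shrink $I$ to the convex hull of $k_0$ zeros of $g$. Let $t$ be its midpoint, and let $\rho$ be the power of two with $|I|/2\le\rho<|I|$. Apply Lemma 3 to $g(t+\rho z)$ to obtain $\zeta$. Let $\mu$ be the power of two with $\mu\le|g(t+\rho\zeta)|<2\mu$, and put

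$$\tilde g(z)=g(t+\rho z)/\mu.$$

By (F1), $|t|\le2^{L^{O(1)}}$ and $|\log\rho|\le L^{O(1)}$. The bounds on $|\zeta|$ and on the leading coefficient in Lemma 3 then give $|\log\mu|\le L^{O(1)}$.

*A well conditioned matrix.* Let $h=L^{-C'}$, where $C'$ is a large constant. Let $\xi$ be a point nearest to $\zeta$ whose real and imaginary parts are multiples of $h$. Form the matrix

$$W=\bigl(\tilde g^{(i)}(\xi+jh)\bigr)_{i,j=0}^k .$$

Replacing column $j$ by the $j$-th forward difference of the columns does not change the determinant. After division by $h^j$, the $(i,j)$ entry becomes an average of $\tilde g^{(i+j)}$ over the segment $[\xi,\xi+jh]$. By (5), this average differs from $\tilde g^{(i+j)}(\zeta)$ by $O(hL^C)$.

For $C'$ large enough, (5) and (6) therefore give

$$|\det W|\ge\tfrac12L^{-C}h^{k(k+1)/2}.$$

The entries of $W$ are $O(L^C)$. So the operator norms of $W$ and $W^{-1}$ are at most $L^{C''}$ for some constant $C''$.

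*The classes.* Let $\eta$ be as in Lemma 4. Group the lenses so that, within a class, $\rho$, $\mu$ and $\xi$ are the same and the matrices $W$ differ by at most $\eta L^{-C''}$ in norm. Each of $\rho,\mu,\xi$ has $L^{O(1)}$ possible values, and the matrices lie in a ball of radius $L^{C''}$ in a space of fixed dimension. So $L^{O(1)}$ classes suffice.

Fix a class, and let $W_*$ be the matrix of one of its lenses. Let $\Pi:\mathbb C^{k+1}\to\mathbb R^k$ delete coordinate $0$ and take real parts. For every index $u$ define

$$X_u(\tau)=\Pi\,W_*^{-1}\Bigl(\mu^{-1}\rho^{\,i}\,g_u^{(i)}(\tau+\rho\xi)\Bigr)_{i=0}^k .$$

This is a real polynomial curve of degree at most $L$.

For a lens of the class put $\tau_j=t+j\rho h$. These times lie in $I$, since we may assume $kh\le1/2$. The vector $X_v(\tau_j)-X_u(\tau_j)$ is the image under $\Pi$ of column $j$ of $W_*^{-1}W$, and this matrix is within $\eta$ of the identity. So (7) holds, and Lemma 4 bounds the size of the class. ∎

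*Theorem 2.* For every $\gamma>0$ there is a constant $C$ with the following property. The lower envelope of $m$ arcs of degree at most $L$, whose coefficients are rationals of at most $L$ bits, has at most $m^{1+\gamma}L^C$ segments.

*Proof.* Choose $k$ with $k/(k-2)\le1+\gamma/2$. In each segment pick an interior point that is not a zero of any nonzero difference $g_v-g_u$. List the lowest arcs at these points from left to right. Consecutive terms of the list are different.

Suppose that $u$ and $v$ form an alternation of length $k_0+3$. Its $k_0+1$ inner points lie in the domains of both arcs. The two polynomials are not identical, because of the tie-breaking rule, and their difference alternates in sign at these points. So the interval spanned by the alternation is a lens.

Now read the list from left to right. Keep a *current copy* of each symbol, and replace each term by the current copy of its symbol. Whenever the term just read ends an alternation of length $k_0+3$ between two current copies, choose one such alternation and record its lens. Then retire both copies and start new ones for the terms still to be read.

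Each recorded interval lies within the lifetimes of the two copies that it retires. So the recorded lenses form a separated family. By Lemma 5 their number $N$ is at most $L^{O(1)}m^{1+\gamma/2}$.

The relabelled list uses at most $m+2N$ symbols. It has no alternation of length $k_0+5$. Indeed, both copies in such an alternation would be current at its term number $k_0+3$. The copy at that term would then be retired, although it occurs again two terms later. By (F2) the list has length $O((m+2N)\log(m+2N+1))$, which proves the theorem. ∎

*Theorem 3.* For fixed $s$ and fixed $\gamma>0$, EM runs in time $m^{1+\gamma}L^{O(1)}$ on an $\varepsilon$-model with $m$ pieces of size $L$. Afterwards, for a rational $c$, the value $E(c)$ and a point as in Theorem 1(iii) can be found in time polynomial in $L$, $\log m$ and the size of $c$. The point has real algebraic coordinates.

*Proof.* Step 1 produces $mL^{O(1)}$ arcs of size $L^{O(1)}$. We store an envelope as its ordered list of segments. This determines it, because its value at a breakpoint is the smaller of its two one-sided limits.

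Every breakpoint is an endpoint of an arc or a root of the difference of two arcs. So its size is $L^{O(1)}$ at every level of the recursion. By (F1), merging two envelopes takes time $L^{O(1)}$ per input segment, up to logarithmic factors for the indices. Theorem 2, applied with $\gamma/2$, bounds the total size of the envelopes at each of the $O(\log(mL))$ levels.

A query needs a binary search among the breakpoints and then, by (F1), a computation on a single piece. ∎

## 5. Competitive location problems

### 5.1. THE MODEL

The variables are the location $x$ and the quality $\alpha$ of the facility. Let $d_i(x)$ be the Euclidean distance from $x$ to the demand point $p_i\in\mathbb R^2$. We consider problem (1) with

$$f_l(x,\alpha)=\sum_{i=1}^n\varphi_{li}(d_i(x),\alpha),\qquad S=\{x\in R:\ d_i(x)\ge d_i^{\min}\ \text{for all } i\}\times[\alpha_{\min},\alpha_{\max}]. \tag{10}$$

Here $R$ is a rectangle, $d_i^{\min}>0$ and $\alpha_{\min}>0$. The forbidden discs may overlap and have different radii. If $\alpha_{\min}=\alpha_{\max}$, the variable $\alpha$ is simply omitted.

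*Definition 4.* Let $b\ge2$ be an integer. Problem (10) is *$b$-regular* if the following conditions hold.

(a) The coordinates of the $p_i$ and of $R$, the radii and the quality bounds are rationals with numerators and denominators smaller than $2^{b-1}$ in absolute value.

(b) Each $\varphi_{li}$ is defined on $[2^{-b},2^{b+2}]\times[\alpha_{\min},\alpha_{\max}]$. Around every point $(d_*,\alpha_*)$ of this set, it extends holomorphically to $|d-d_*|\le d_*/b$, $|\alpha-\alpha_*|\le\alpha_*/b$, with modulus at most $2^b$.

(c) Each $\varphi_{li}$ can be evaluated at a rational point, with error $2^{-q}$, in time bounded by a fixed polynomial in $b$, $q$ and the size of the point.

Let us check that this includes the franchise model of [6, 8], with power distance decay and with the income and cost functions used in [6]. The share of demand point $i$ that the new facility captures is

$$\sigma_i=\frac1{1+h_i\,d_i(x)^{\lambda_i}/\alpha}.$$

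The number $h_i>0$ summarizes the attraction of the existing facilities. We treat it as part of the data, together with the demand $w_i$ and the share $o_i$ that the chain already holds. The objectives to be maximized are

$$\sum_iw_i\bigl(o_i+(1-o_i)\sigma_i\bigr)\qquad\text{and}\qquad \kappa\sum_iw_i\sigma_i-\sum_i\frac{w_i}{d_i(x)^{a_i}+a_i'}-e^{\alpha/\alpha_0+\alpha_1}+e^{\alpha_1},$$

where $\kappa,\lambda_i,a_i,a_i',\alpha_0>0$. The terms that depend only on $\alpha$ can be assigned to the first demand point.

On the discs in (b), the arguments of $d$ and $\alpha$ are at most $\pi/(2b)$ in absolute value. If $b\ge\lambda_i+1$ and $b\ge a_i$, then $d^{\lambda_i}/\alpha$ and $d^{a_i}$ have nonnegative real part. The two denominators then have modulus at least $1$ and $a_i'$, respectively. Condition (c) holds because the terms are elementary functions.

So the model with rational data is $b$-regular, where $b$ is a constant multiple of the largest of the bit lengths, the exponents $\lambda_i,a_i$, and $\alpha_{\max}/\alpha_0+|\alpha_1|$. Terms $\pm w_id^{\pm\lambda_i}$ also satisfy Definition 4. These occur in Weber problems with attraction and repulsion and in semiobnoxious location.

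### 5.2. OBTAINING THE PIECES

From now on $L=b+\log_2(n/\varepsilon)$.

*Lemma 6.* For a $b$-regular problem, an $\varepsilon$-model with $nL^{O(1)}$ pieces of size $L^{O(1)}$ can be computed in time $nL^{O(1)}$. The pieces containing a given rational point can be found in time polynomial in $L$ and the size of the point.

*Proof.* We build a subdivision of the plane into squares, and then describe the constraints and the objectives on each square.

*The boundary of the forbidden region.* Delete repeated discs, and let $F$ be the complement of the union of the open forbidden discs. The power diagram of the discs has size $O(n)$ and can be built with $O(n\log n)$ arithmetic operations [1]. A point belongs to $F$ exactly when it lies outside the disc of its own cell, which we test by point location.

The boundary of $F$ is obtained by intersecting each circle with its cell. After cutting the circles into quarters, it consists of $O(n)$ circular *edges* and isolated points. The isolated points and the endpoints of edges are called *vertices*. Their coordinates are algebraic numbers of degree at most two and size $O(b)$. Hence distinct vertices are at least $2^{-O(b)}$ apart.

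For a square $Q$ of side $h$, let $3Q$ be the concentric square of side $3h$. We claim that only $O(1)$ edges both meet $Q$ and leave $3Q$.

Each such edge contains a part of length $h$ inside $3Q$, and its radius is at least $2h/\pi$. Consider the midpoint of that part and the unit normal there that points into the disc. If there are too many edges, two of them have midpoints within $h/1000$ and normals within $1/1000$. Take the first normal as the downward direction. Near the midpoints, the two edges are graphs over a common interval, at vertical distance less than $h/10$. Each open disc contains the points that lie less than $h/10$ below its graph. No edge enters an open disc, so the graphs coincide, and the two edges are the same. This proves the claim.

*The subdivision.* Say that $p_i$ is *near* a square $Q$ of side $h$ if $\operatorname{dist}(p_i,Q)<40bh$. Start from $[-2^b,2^b]^2$ and split a square into four whenever one of the following holds:

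- some demand point is near it and $(40b+2)h>2^{-b}$;
- $3Q$ contains at least two vertices.

The resulting tree has depth $O(b)$, with $O(nb^2)$ squares at each level. For each square we list the near demand points, the vertices in $3Q$ and the edges meeting $Q$, by filtering the lists of its parent. By the claim, these lists have total length $O(nb^2)$ at each level. A leaf that is near some $p_i$ lies inside the forbidden disc of $p_i$, and is discarded.

*The feasible part of a leaf.* For a leaf $Q$, the square $3Q$ contains at most one vertex. So every edge meeting $Q$ leaves $3Q$, and there are $O(1)$ such edges. Compute a cylindrical algebraic decomposition adapted to $Q$, to the circles of these edges and to the vertex, if there is one.

Every cell inside $Q$ is contained in $F$ or disjoint from it. This is clear for the vertex and for a cell that misses $\partial F$. Any other cell meets an edge, lies on its circle and avoids its endpoints. Being connected, it lies in the edge.

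Testing one sample point in each cell therefore gives a formula of size $L^{O(1)}$ for $Q\cap R\cap F$. Cut $[\alpha_{\min},\alpha_{\max}]$ into $O(b^2)$ intervals $J$ with $|J|\le(\min J)/(8b)$. The pieces are the nonempty sets $(Q\cap R\cap F)\times J$. A point lies in at most eight of them, and these are found by descending the tree.

*The polynomials.* Assign the index $i$ to a square $Q$ of the tree if $p_i$ is near the parent of $Q$ but not near $Q$, and $Q$ is not contained in the forbidden disc of $p_i$. Each index is assigned to $O(b^3)$ squares.

Every demand point is near the root, and a point near a square is near its parent. So on the path from the root to a leaf containing a feasible location, each index is assigned exactly once.

Let $i$ be assigned to $Q$, of side $h$. Choose $x_*\in Q$ with $d_*=d_i(x_*)\ge d_i^{\min}$. Then $d_*\ge40bh$, and $2^{-b}\le d_i\le2^{b+2}$ on $Q$. If the two coordinates of a complex point $x$ are within $8h$ of those of the center of $Q$, then $|x-x_*|\le13h$. Hence

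$$\bigl|(x_1-p_{i1})^2+(x_2-p_{i2})^2-d_*^2\bigr|\le26hd_*+169h^2\le d_*^2/b.$$

Thus $d_i$ extends holomorphically to these points, with $|d_i(x)-d_*|\le d_*/b$.

By Definition 4, Lemma 1 applies to $\varphi_{li}(d_i(x),\alpha)$ on $Q\times J$. In time $L^{O(1)}$ it gives a polynomial of degree $O(L)$ with error at most $\varepsilon/n$. We round the coefficients of all these polynomials to multiples of the same power of two.

For each square, interval $J$ and objective, add the polynomials of the indices assigned to the square. Then accumulate these sums from the root down to the leaves. Each piece receives polynomials of size $L^{O(1)}$ that are within $\varepsilon$ of $f_1$ and $f_2$. The total time is $nL^{O(1)}$. ∎

### 5.3. THE RESULT

*Theorem 4.* Fix $\gamma>0$. Given a $b$-regular problem (10) with $n$ demand points and a tolerance $\varepsilon$, put $L=b+\log_2(n/\varepsilon)$. A deterministic algorithm computes, in $n^{1+\gamma}L^{O(1)}$ bit operations, a piecewise polynomial function $E$ and a description of a set $O$, as in Step 3 of EM, such that

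$$S_E\subseteq O\subseteq S_\varepsilon\qquad\text{and}\qquad V(c+\varepsilon)-\varepsilon\le E(c)\le V(c-\varepsilon)+\varepsilon\quad\text{for all } c.$$

Afterwards, each of the following tasks takes time polynomial in $L$ and the size of its input:

(i) decide whether a rational point belongs to $O$;

(ii) for a rational $c$ with $V(c)<\infty$, find an exactly feasible point $y$, with real algebraic coordinates, such that $f_1(y)\le c+\varepsilon$ and $f_2(y)\le V(c)+\varepsilon$.

*Proof.* Compute an $(\varepsilon/8)$-model by Lemma 6 and apply EM. Theorem 1 gives the inclusions and the inequalities, and Theorem 3 gives the running time and (ii). For (i), find the pieces that contain the point and test the inequality defining $O$ in each of them. ∎

*Remark 3.* To minimize only one objective within $\varepsilon$, it suffices to minimize its polynomial on each piece. Lemma 6 and (F1) then give time $nL^{O(1)}$. The factor $n^\gamma$ comes only from the envelope.

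## 6. Conclusions and future research

For $b$-regular planar location and design problems with one facility and two objectives, an outer approximation of the whole efficient set can be computed in time almost linear in the number of demand points and polynomial in $b$ and the number of accurate digits. For general biobjective problems in fixed dimension, the cost is almost linear in the number of polynomial pieces. Both statements rest on Theorem 2.

The tolerance is measured in the criterion space. We give no rate for the distance between $O$ and the efficient set in the decision space. Also, $O$ is returned as a list of pieces together with an envelope, and its connected components are not listed.

We do not know whether Theorem 2 holds with $mL^{O(1)}$ in place of $m^{1+\gamma}L^{O(1)}$, or whether its dependence on the bit length can be removed. Problems with several new facilities or more objectives are not covered. It would also be useful to learn whether the polynomial sums of Lemma 6, taken with a low degree, speed up existing interval codes.
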